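\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\title{A one-inequality proof of the no-go theorem for feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\od}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\begin{abstract}
Can the largest groups of co-active neurons reveal that a network has recurrent
connections? Giusti and Itskov showed that they cannot: any collection of maximal
activity patterns is produced by some one-layer feedforward network. Their proof
passes through an inverse nerve, and then excludes unwanted patterns by a double
count. We replace both steps by one inequality about one neuron. Each prescribed
pattern is given its own input, and inhibition is scaled so that the most active
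input silences every neuron outside its pattern.

The same inequality shows, without the nerve lemma, that removing a polyhedron
from an orthant can produce any finite homotopy type.
\end{abstract}

\maketitle

\section{Introduction}

The wiring of a network limits which of its neurons can fire together, and one
might hope to recognize recurrent connections or hidden layers from these limits.
The ``no-go'' theorem of Giusti and Itskov \cite{GI} says that this is impossible
if only the maximal activity patterns are recorded, since a single feedforward
layer can reproduce any such record. The full list of patterns is more
informative; see \cite{GI,IKR} for obstructions to realizing it in one layer, and
\cite{Curto} for a survey.

The original proof, which is the simplest we know of in the literature, has two
steps. A theorem of Gr\"unbaum \cite{Grunbaum} presents the desired patterns as
the nerve of an auxiliary simplicial complex. A network built from that complex is
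then shown to have no unwanted patterns, by adding up the firing conditions of a
forbidden group of neurons and counting terms until a contradiction appears.

Here we show that the neurons can be examined one at a time. We assign an input
neuron to each desired pattern, and let it inhibit the neurons outside that pattern
more strongly than all the other inputs, firing at the same rate, could excite
them. Some input always has the highest rate, and the response is confined to its
pattern. This is the entire argument. It uses no auxiliary complex, no sum over a
group of output neurons, and no outside result. It also gives a direct proof of the
topological corollary that Giusti and Itskov obtained from the nerve lemma.

\section{Background}

We use the model of \cite{GI}. A {\it one-layer feedforward network} has $m$ input
neurons, whose rates $y\in\R^m_{\geq0}$ are otherwise unconstrained, and $n$ output
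neurons, indexed by $[n]\od\{1,\dots,n\}$, with rates
$$x_i=\phi_i\big((Uy)_i-\theta_i\big).$$
Here $U$ is a real $n\times m$ matrix of weights and the thresholds $\theta_i$ are
positive. The transfer functions $\phi_i\colon\R\to\R_{\geq 0}$ are monotone, with
$\phi_i(t)>0$ exactly when $t>0$. The {\it response} to an input $y$, meaning the
set of output neurons that fire, is therefore
$$\sigma(y)\od\{i\in[n]\mid (Uy)_i>\theta_i\}.$$
The {\it code} of the network is the set of all its responses, or {\it codewords}:
$$\C(U,\theta)\od\{\sigma(y)\mid y\in\R^m_{\geq0}\}.$$

We write $\max(\C)$ for the set of inclusion-maximal members of a code $\C$. A
{\it collection of maximal patterns} is a nonempty family of subsets of $[n]$, none
of which contains another. The family $\{\emptyset\}$, which describes a silent
network, is allowed. A {\it simplicial complex} is a nonempty family of subsets of
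a finite set that is closed under taking subsets. Finally, $e_1,\dots,e_m$ is the
standard basis of $\R^m$.

\section{Results}

To any list of patterns $\sigma_1,\dots,\sigma_m\subseteq[n]$ we associate the
weights
\begin{equation}\label{eq:weights}
U_{ia}\od\begin{cases}1&\text{if } i\in\sigma_a,\\
-m&\text{if } i\notin\sigma_a.\end{cases}
\end{equation}
Our main result is a short proof of \cite[Theorem 2]{GI}, in the following explicit
form.

\begin{thm}[No-go Theorem]\label{T:nogo}
Let $\M=\{\sigma_1,\dots,\sigma_m\}$ be any collection of maximal patterns on $n$
neurons. With the weights \eqref{eq:weights} and any positive thresholds,
$$\max(\C(U,\theta))=\M.$$
Moreover, $\sigma(y)\subseteq\sigma_a$ whenever $y_a$ is a largest coordinate of
the input $y$.
\end{thm}

\noindent The proof is in Section~\ref{s:nogo}. As an illustration, the patterns
$\{1,2\},\{1,3\},\{2,3\}$ give
$$U=\begin{pmatrix}1&1&-3\\1&-3&1\\-3&1&1\end{pmatrix}.$$
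Each input alone can drive its own pair. The three neurons never fire together,
because the strongest input shuts off the neuron that it inhibits.

Two features of the construction come from earlier work. The use of one positive
and one large negative weight is due to Giusti and Itskov
\cite[Proposition~6]{GI}. Giving each pattern its own coordinate is a standard way
to realize complexes and codes by convex sets; see \cite[Section~3.1]{Tancer} and
\cite[Proposition~4.3]{CGIK}. What we add is the argument from the strongest input.
It is made possible by scaling inhibition with the number of {\it inputs}, where
\cite{GI} uses the number of {\it outputs}, and it fails for the original weights
(see the Appendix).

The proof does not need the patterns to be maximal until its last step. By listing
all the faces of a complex, we can therefore prescribe the whole code.

\begin{cor}\label{C:complex}
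Every simplicial complex $\Delta\subseteq2^{[n]}$ is equal to $\C(U,\theta)$ for
some one-layer feedforward network.
\end{cor}

\noindent This is a network version of a known geometric fact. Chalopin, Chepoi and
Knauer \cite{CCK} realize a class of set families, which includes all simplicial
complexes, as the patterns of orthants met by open convex polyhedra.

We also recover the topological statement \cite[Corollary 3]{GI}. The proof, in
Section~\ref{s:top}, exhibits the homotopy equivalence explicitly.

\begin{cor}\label{C:top}
A simplicial complex $\Delta$ with $m\geq1$ vertices is homotopy equivalent to
$\R^m_{\geq0}\setminus\mathcal P$ for some convex polyhedron $\mathcal P$.
\end{cor}

\section{Conclusions}

A feedforward layer can easily be made to produce a given list of patterns. The
content of the no-go theorem is that mixtures of inputs can be kept from producing
anything larger. We have seen that competition among the inputs is enough for this:
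when inhibition is strong, the most active input selects a pattern, and the other
inputs cannot recruit any neuron outside it. No topology is involved in this
mechanism.

\section{Proofs of the main results}

\subsection{Proof of the no-go theorem}\label{s:nogo}

\begin{proof}[Proof of Theorem \ref{T:nogo}]
{\it Every $\sigma_a$ is a codeword.} By \eqref{eq:weights}, it is the response to
$te_a$ for any $t>\max_i\theta_i$.

{\it Every codeword lies in some $\sigma_a$.} Given $y\in\R^m_{\geq0}$, let $y_a$
be a largest coordinate. If $i\notin\sigma_a$, then $U_{ia}=-m$ and all other
weights are at most $1$, so
\begin{equation}\label{eq:key}
(Uy)_i\;\leq\;\sum_{b\neq a}y_b-my_a\;\leq\;0.
\end{equation}
Thus neuron $i$ is silent, and $\sigma(y)\subseteq\sigma_a$.

Since no member of $\M$ contains another, these two statements say that the maximal
codewords are exactly $\sigma_1,\dots,\sigma_m$.
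\end{proof}

\begin{proof}[Proof of Corollary \ref{C:complex}]
Let $\sigma_1,\dots,\sigma_m$ be all the faces of $\Delta$. The two italicized
statements above hold for any list of patterns. The first gives
$\Delta\subseteq\C(U,\theta)$. The second gives $\C(U,\theta)\subseteq\Delta$,
because $\Delta$ is closed under taking subsets.
\end{proof}

\subsection{Complements of polyhedra}\label{s:top}

\begin{proof}[Proof of Corollary \ref{C:top}]
Let $\Delta$ have vertex set $[m]$ and maximal faces $\alpha_1,\dots,\alpha_n$. Use
the weights \eqref{eq:weights} for the list
$\sigma_a\od\{i\in[n]\mid a\in\alpha_i\}$, $a\in[m]$, in which repetitions are
allowed. Consider the convex sets
$$F_i\od\operatorname{conv}\{e_a\mid a\in\alpha_i\},\qquad
H_i\od\{y\in\R^m_{\geq0}\mid (Uy)_i>\tfrac12\}.$$
Since $(Uy)_i=1$ on $F_i$, we have $F_i\subseteq H_i$. The union of the $F_i$ is
the geometric realization $|\Delta|$. The union $Y$ of the $H_i$ is
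$\R^m_{\geq0}\setminus\mathcal P$, where
$$\mathcal P\od\{y\in\R^m_{\geq0}\mid (Uy)_i\leq\tfrac12\text{ for all }i\}.$$

We map $Y$ to $|\Delta|$ by the usual device of discarding small coordinates. For
$y\in Y$, set
$$g_a(y)\od\max\Big(0,\;my_a-\sum_{b\neq a}y_b\Big),\qquad
r(y)\od\frac{\sum_a g_a(y)\,e_a}{\sum_a g_a(y)}.$$
As $0\notin Y$, a largest coordinate $y_a$ satisfies $g_a(y)\geq y_a>0$. Hence $r$
is well defined and continuous. The first inequality in \eqref{eq:key} holds
whenever $i\notin\sigma_a$, whether or not $y_a$ is largest. It shows that
$g_a(y)=0$ if $y\in H_i$ and $a\notin\alpha_i$. Therefore
$$r(H_i)\subseteq F_i\subseteq H_i\qquad\text{for all } i.$$
By convexity, the homotopy $y\mapsto(1-t)y+t\,r(y)$, $0\leq t\leq1$, carries each
$H_i$ into itself and each $F_i$ into itself. It thus preserves both $Y$ and
$|\Delta|$, so $r$ is a homotopy inverse of the inclusion $|\Delta|\subseteq Y$.
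\end{proof}

\appendix
\section{Comparison with the original network}

The network of \cite{GI} has one input for each vertex of Gr\"unbaum's inverse
nerve. These vertices are the maximal patterns, together with an auxiliary vertex
for each neuron $i$ such that $\{i\}$ is not an intersection of maximal patterns.
The weights are $1$ and $-n$, and the thresholds are $\frac12$. To exclude a
forbidden set $\tau$, one assumes that all its neurons fire, adds their $|\tau|$
inequalities, and exchanges the order of summation. Counting the positive and
negative terms attached to each input then leads to $|\tau|\geq n+1$.

That computation remains valid if the auxiliary inputs are deleted, so the inverse
nerve can be avoided there too. The double count would remain, however, and
\eqref{eq:key} is not a restatement of it: the original network need not obey its
strongest input.

\medskip
\noindent{\it Example.} Let $\M$ consist of the ten three-element subsets of $[5]$.
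There are no auxiliary inputs, and the original weights are $1$ and $-5$. Give rate
$10$ to each of the six patterns containing neuron $1$, rate $11$ to $\{2,3,4\}$,
and rate $0$ to the rest. Neuron $1$ receives $60-55=5$ and fires, although it lies
outside the pattern of the strongest input. With the weights \eqref{eq:weights} it
receives $60-110<0$ and is silent.

\end{document}
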